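# Continuous-Time SGD on Two-Layer Nets: A Trichotomy in the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalani and Mukherjee showed that a width-independent amount of weight decay makes continuous-time SGD on a depth-2 net converge exponentially fast. We ask whether the rate is width-independent too, and find that the even part of the activation decides the answer. Take the worst case over bounded data and unit-norm outer layers of width $p$. The relaxation time is then $O(1)$ if the even part vanishes (tanh), $e^{\Theta(\sqrt p)}$ if it is bounded and nonzero (sigmoid), and $e^{\Theta(p)}$ if it is unbounded (SoftPlus, GELU, SiLU). This holds for every positive weight decay. The upper bounds come from a log-Sobolev inequality in which the width, input dimension, data and outer layer enter through a single number. The lower bounds use at most three data points.

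## 1 Introduction

Most guarantees for training neural nets assume large width or structured data. Gopalani and Mukherjee [8] avoid both assumptions for depth-2 nets with a fixed outer layer. They show that the regularized square loss is a Villani function once the weight decay exceeds a threshold $\lambda_c$ that does not depend on the width. By [17], the diffusion that models SGD with step size $s$ then converges at some exponential rate $\lambda_s>0$. The argument treats tanh, sigmoid and SoftPlus alike. It gives no estimate of $\lambda_s$ in terms of the net, and [8] names the study of this constant as a future direction.

We ask: *if the regularization need not grow with the width, does the convergence time have to?* The three activations give three different answers.

**Theorem 1.1 (Informal statement of Corollary 3.3).** *Fix any positive weight decay. In the worst case over bounded data and unit-norm outer layers of width $p$, the relaxation time $1/\lambda_s$ is as follows.*

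| Activation | Even part | Relaxation time |
|---|---|---|
| tanh | zero | $\exp(O(1/s))$ |
| sigmoid | bounded, nonzero | $\exp(\Theta(\sqrt p/s))$ |
| SoftPlus | unbounded | $\exp(\Theta(p/s))$ |

*At fixed $s$, every smooth non-affine activation that is asymptotically linear on both half-lines, in the sense of Definition 2, falls into the row given by its even part.*

The cause is easy to describe. Unless the activation is odd, many small neurons can add up to an output of order $\sqrt p$. A single large neuron then feels this residual as a deep multi-well potential. Most of the work lies in showing that no other mechanism, such as a collective rearrangement of many neurons, is slower.

**Lemma 1.2 (Informal statement of Theorem 3.1).** *Let $\Delta$ be the largest outer weight times the size of the mean residual at Gaussian initialization. The log-Sobolev constant of the Gibbs measure is at most $e^{C(1+\Delta)/s}$ if the even part is bounded, and at most $e^{C(1+\Delta^2)/s}$ otherwise. The constant $C$ depends only on the activation and the weight decay.*

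**Organization.** Section 2 reviews earlier work and Section 3 states the results. Section 4 collects the functional inequalities we use. Sections 5 and 6 prove the upper and lower bounds, and Section 7 lists open questions. Two appendices contain the single-neuron calculations.

## 2 Related Work

**Review of the Villani-function approach.** Following [8], Kumar, Jha and Mukherjee [13] analyze Langevin Monte Carlo on the same nets, with rates expressed through the Poincaré constant. Sun et al. [18] treat attention and low-rank adaptation. With a superquadratic regularizer they obtain Poincaré constants free of some of the model's dimensions.

For the nets of [8] with bounded gates, the Holley–Stroock principle [9] gives $e^{O(p/s)}$. Perturbation theorems such as [2] need exponential square-integrability of the gradient of the data term. A size-free use of them here asks for large weight decay, and it pays for the whole residual rather than for $\Delta$.

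**Review of the mean-field approach.** In our normalization, the mean-field model has equal outer weights $p^{-1/2}$ and labels of size $\sqrt p$. Log-Sobolev inequalities uniform in $p$ are known in this exchangeable setting [6, 12, 14, 21]. Wang's bound [21] needs large $p$ and deteriorates with the input dimension. The bound of Chewi, Nitanda and Zhang [6] holds for all $p$ and is dimension-free, but it assumes a Lipschitz loss and has an exponent of order $s^{-2}$.

The mean-field model has $\Delta=O(1)$, so the trichotomy cannot be seen in it. There, Theorem 3.1 gives $e^{O(1/s)}$ for all widths and dimensions, with the square loss and possibly unbounded gates.

We use two ideas from this literature. The factorization (2) below is that of Nitanda [15] and of [6]. Summing conditional inequalities into a defective log-Sobolev inequality is due to Chen, Ren and Wang [5], and Wang [21] tightens it by a curvature argument that needs weakly coupled particles. Our neurons can have weight of order one, and their conditional laws have no uniform log-Sobolev constant. Sections 5.2 and 5.3 deal with these two obstacles.

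**Related work on wide Bayesian nets.** Tiwary, Jhajharia and Banerjee [19] study classifiers with bounded gates and all layers trained. For two layers they show that the log-Sobolev constant approaches that of the prior once the width is much larger than the squared sample size. Their constant is sharper than ours in that regime. Our model is different, and we assume no relation between width and sample size.

To our knowledge, the order of growth of $1/\lambda_s$ in the width had not been determined for the nets of [8].

## 3 Setup and Main Results

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\nu(\psi)$ or $\nu\psi$ for $\int\psi\,d\nu$. Vectors indexed by the $n$ data points carry the normalized inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$.

**Definition 1 (Continuous-time SGD on depth-2 nets).** Let $x_1,\dots,x_n\in\mathbb R^d$ with $|x_i|\le1$, let $y\in\mathbb R^n$, and let $a\in\mathbb R^p$ with $|a|\le1$. For $W\in\mathbb R^{p\times d}$ with rows $w_j$, put
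$$\varphi(w)=(\sigma(w\cdot x_i))_{i\le n},\qquad R(W)=\sum_ja_j\varphi(w_j)-y,\qquad L(W)=\tfrac12\|R(W)\|^2+\tfrac\lambda2|W|^2 .$$
For $\lambda>0$ and $s\in(0,1]$, continuous-time SGD is the diffusion
$$dW_t=-\nabla L(W_t)\,dt+\sqrt s\,dB_t .$$
Its invariant law is $\mu\propto e^{-\beta L}$, where $\beta=2/s\ge2$. We set $\alpha=\beta\lambda$ and $\gamma=N(0,I_d/\alpha)$.

Let $C_P(\mu)\le C_{LS}(\mu)$ be the best constants in
$$\operatorname{Var}_\mu F\le C_P\,\mu|\nabla F|^2,\qquad \operatorname{Ent}_\mu F^2\le2C_{LS}\,\mu|\nabla F|^2 .$$
The best rate in the Poincaré-type inequality of [8, 17] is the spectral gap $\lambda_s=1/(\beta C_P)$.

**Definition 2 (Properties of the activation).** We assume that $\sigma\in C^2(\mathbb R)$ and that, for some $A>0$ and all $z$,
$$|\sigma'(z)|,\quad|\sigma''(z)|,\quad|z\sigma'(z)-\sigma(z)|\ \le A .$$
The even part is $\sigma_e(z)=\frac12(\sigma(z)+\sigma(-z))$. Set $\kappa=1$ if $\sigma_e$ is bounded and $\kappa=2$ otherwise.

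Tanh, sigmoid, SoftPlus, GELU and SiLU all qualify. Integrating $(\sigma/z)'=(z\sigma'-\sigma)/z^2$ gives slopes $\ell_\pm$ such that
$$|\sigma(z)-\ell_\pm z|\le A,\qquad |z|\,|\sigma'(z)-\ell_\pm|\le2A\qquad\text{for }\pm z\ge0. \tag{1}$$
Thus $\sigma_e(z)=\frac12(\ell_+-\ell_-)|z|+O(1)$. If $\kappa=1$, then $|\sigma(z)-\ell z|\le A$ for a single slope $\ell$.

**Definition 3 (The load).** The mean residual at Gaussian initialization and the load are
$$r_0=\Big(\sum_ja_j\Big)\gamma(\varphi)-y,\qquad \Delta=\max_j|a_j|\cdot\|r_0\| .$$

**Theorem 3.1 (A log-Sobolev inequality for any width and data).** *There is a constant $C=C(\sigma,\lambda)$ such that, in the setup of Definitions 1–3,*
$$\frac1{\lambda_s}\le\beta\,C_{LS}(\mu)\le\exp\Big(\frac{C(1+\Delta^\kappa)}s\Big).$$

For the lower bounds, fix $\tau\in(0,1]$ and define a data set $\mathcal D_\tau$ with all labels zero.

- If $\sigma_e$ is not constant, the inputs are $\pm\tau\in\mathbb R$.
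- If $\sigma_e$ is constant, the inputs are three vectors of length $\tau$ in $\mathbb R^2$, at mutual angles of $120^\circ$.

Let $b=\mathbb E\,\sigma(\tau G/\sqrt\alpha)$, where $G$ is standard normal.

**Theorem 3.2 (Matching lower bounds).** *Let $\sigma$ be non-affine and let the data be $\mathcal D_\tau$. There are $c,C>0$, depending only on $\sigma,\lambda,\tau$, such that:*

*(a) If $p\ge2$ and $|b|\sqrt p\ge C$, then some unit vector $a\in\mathbb R^p$ gives $1/\lambda_s\ge\exp\big(c(|b|\sqrt p)^\kappa/s\big)$.*

*(b) For the sigmoid, every outer layer with $\Delta\ge C$ gives $1/\lambda_s\ge\exp(c\Delta/s)$.*

Let $T_p$ be the supremum of $1/\lambda_s$ over unit vectors $a\in\mathbb R^p$, all $d$ and $n$, and all data with $|x_i|,|y_i|\le1$.

**Corollary 3.3 (The trichotomy).** *Fix $\lambda>0$, $s\in(0,1]$ and a non-affine $\sigma$ as in Definition 2.*

1. *If $\sigma_e\equiv0$, then $T_p\le e^{C/s}$ for all $p$.*
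2. *If $\sigma_e$ is bounded and not identically zero, then $T_p=e^{\Theta(\sqrt p)}$ as $p\to\infty$.*
3. *If $\sigma_e$ is unbounded, then $T_p=e^{\Theta(p)}$ as $p\to\infty$.*

*For sigmoid and SoftPlus the exponents are $\Theta(\sqrt p/s)$ and $\Theta(p/s)$, uniformly in $s\in(0,1]$.*

*Proof.* If $\sigma$ is odd, then $\gamma(\varphi)=0$ and $\Delta\le1$. In general $\|\gamma(\varphi)\|\le A(1+\alpha^{-1/2})$, so $\Delta\le C\sqrt p$. Theorem 3.1 gives the upper bounds.

Suppose $b=0$ for every $\tau\in(0,1]$. Then $\int_0^\infty\sigma_e(z)e^{-tz^2}dz=0$ for all large $t$, and uniqueness of Laplace transforms gives $\sigma_e\equiv0$. So in cases 2 and 3 some $\tau$ has $b\ne0$, and Theorem 3.2(a) applies. With $\tau=1$ we have $b=\frac12$ for the sigmoid and $b\ge\log2$ for SoftPlus, whatever $s$ is. ∎

Three remarks are in order.

*First,* the threshold $\lambda_c$ plays no role. The upper bounds hold below it and the lower bounds hold above it.

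*Second,* for the sigmoid the load is the right parameter for each individual outer layer. On $\mathcal D_1$, the quantity $s\log(1/\lambda_s)$ is comparable to $\max_j|a_j|\cdot|\sum_ja_j|$ whenever the latter is large.

*Third,* the slowdown can be designed away. With bounded labels, $\Delta=O(1)$ for every activation if $\sum_ja_j=O(1)$ or if $\max_j|a_j|=O(p^{-1/2})$.

### 3.1 Size-Free Convergence on Nets with Tanh Gates

**Corollary 3.4.** *Let $\sigma$ be odd, $|y_i|\le1$ and $W_0\sim\gamma^{\otimes p}$. For $\varepsilon\in(0,1)$, the law of $W_t$ is within $\varepsilon$ of $\mu$ in total variation once $t\ge e^{C/s}\log(2/\varepsilon)$. Here $C=C(\sigma,\lambda)$ does not depend on $p$, $d$, $n$, $a$ or the data.*

*Proof.* Relative entropy to $\mu$ decays along the diffusion at least as fast as $e^{-st/C_{LS}}$ [3, Section 5.2]. Initially it is at most $\frac\beta2\gamma^{\otimes p}\|R\|^2\le\frac\beta2(1+A^2/\alpha)$. Apply Theorem 3.1 and Pinsker's inequality. ∎

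### 3.2 Slow Convergence with a Single Critical Point

**Corollary 3.5.** *Let $\sigma$ be GELU or SiLU, let the data be $\mathcal D_1$, and let $\lambda>\lambda_c=2\sup|\sigma'|^2$. Then $W=0$ is the only critical point of $L$, and gradient flow satisfies $|W_t|\le e^{-\lambda t/2}|W_0|$. Yet for every $p\ge C/s^2$, some unit outer layer has*
$$e^{csp}\le1/\lambda_s\le e^{Csp},$$
*where $c,C>0$ depend only on $\sigma$ and $\lambda$.*

*Proof.* Since $\sigma(0)=0$ and $y=0$, both $\|R(W)\|$ and $\|DR(W)W\|$ are at most $\sup|\sigma'|\cdot|W|$. Hence $\nabla L\cdot W\ge\frac\lambda2|W|^2$. Both gates satisfy $c\min(z^2,1)\le\sigma_e(z)\le Cz^2$, so $b$ is comparable to $s$. Apply Theorem 3.2(a), and Theorem 3.1 with $\Delta\le b\sqrt p$. ∎

This barrier is entropic, and its exponent grows with the noise. In contrast, for a fixed potential with a unique minimizer, the Polyak–Łojasiewicz constant governs the log-Sobolev constant as $s\to0$ [7].

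## 4 Overview of the Functional Inequalities Used

Write $\mathrm{KL}(\nu|m)$ for relative entropy. For $\nu=F^2m$, let $I(\nu|m)=4\,m|\nabla F|^2$. We use the following facts. Those without a citation can be found in [3, Chapter 5].

**(F1)** A Gaussian $\gamma'=N(\bar w,I/\alpha)$ has $C_{LS}=1/\alpha$. If $\psi$ is $M$-Lipschitz and $\gamma'(\psi)=0$, then
$$\log\gamma'(e^\psi)\le\frac{M^2}{2\alpha},\qquad\gamma'\big(e^{\alpha\psi^2/4M^2}\big)\le\sqrt2,\qquad\nu(\psi)^2\le\frac{2M^2}\alpha\mathrm{KL}(\nu|\gamma').$$

**(F2)** We have $\nu(\psi)\le\mathrm{KL}(\nu|m)+\log m(e^\psi)$. If $\pi=\bigotimes_j\pi_j$, then $\mathrm{KL}(\nu|\pi)\le\sum_j\mathbb E_\nu\mathrm{KL}(\nu_j|\pi_j)$, where $\nu_j$ is the conditional law of $w_j$ given the other rows.

**(F3)** Reweighting a measure by $e^\psi$ multiplies $C_{LS}$ by at most $e^{\sup\psi-\inf\psi}$ [9].

**(F4)** If $V$ is $\alpha$-strongly convex and $\psi$ is $M$-Lipschitz, the measure proportional to $e^{-V-\psi}$ has $C_{LS}\le\alpha^{-1}\exp(M^2/\alpha+4M/\sqrt\alpha)$ [4, Theorem 1.4].

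**(F5)** Let $X_j$ be independent and centered, with $\mathbb Ee^{X_j^2/v}\le e$. Then $\mathbb E\exp\big((\sum_ja_jX_j)^2/(Cv|a|^2)\big)\le e$ for an absolute constant $C$ [20, Proposition 2.6.1].

The next lemma is a quantitative form of standard tightening arguments; compare [1, 16].

**Lemma 4.1.** *Suppose that $\operatorname{Ent}_mF^2\le P\,m|\nabla F|^2+D\,m(F^2)$ for all $F$.*

*(a) If $D\le\frac12$, then $C_P(m)\le6P$.*

*(b) If $\operatorname{Var}_mg\le P'\,m|\nabla g|^2+\frac18e^{-4(D+1)}$ for all $g$ with values in $[0,1]$, then $C_P(m)\le P+4P'$.*

*(c) In all cases, $2C_{LS}(m)\le P+(D+2)C_P(m)$.*

*Proof.* Part (c) is Rothaus' argument [3, Proposition 5.1.3]. For (a) and (b), split a test function at its median. It then suffices to bound $E=m|\nabla F|^2$ from below when $F\ge0$, $m(F^2)=1$ and $m(F>0)\le\frac12$.

Jensen's inequality gives $\operatorname{Ent}F^2\ge\log2$, which proves (a). For (b), take $M=e^{2(D+1)}$. Then
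$$m(F^21_{F>M})\le\frac{PE+D+1}{4(D+1)}\le\frac{PE+1}4,$$
$$m\big((F\wedge M)^2\big)\le2\operatorname{Var}(F\wedge M)\le2P'E+\tfrac14 .$$
The left sides sum to at least 1, so $(P/2+4P')E\ge1$. ∎

## 5 Proof of Theorem 3.1

In this section and the appendices, constants depend only on $\sigma$ and $\lambda$. Put $\Theta=1+\Delta^\kappa$. Since $\beta\Theta\ge2$, polynomial factors in $\beta\Theta$ can be absorbed into $e^{C\beta\Theta}$.

For $u\in\mathbb R^n$, let $\pi^u\propto e^{-\beta\langle u,\varphi\rangle}\gamma$. Appendix A proves the following.

**Lemma 5.1 (One neuron).** *There are $C$ and $c_0\in(0,\frac12]$ such that, for all $u$:*

*(a) For $|t|\le1$, the measure proportional to $e^{-\beta\langle u,\varphi\rangle-\beta t^2\|\varphi\|^2/2}\gamma$ has $C_{LS}\le e^{C\beta(1+\|u\|^\kappa)}$.*

*(b) For each $i$, $\ \pi^u\exp\big(c_0\beta(\varphi_i-\pi^u\varphi_i)^2\big)\le e^{C\beta(1+\|u\|^\kappa)}$.*

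*(c) For each probability measure $\nu$, $\ \beta\,\nu\|\varphi-\pi^u\varphi\|^2\le C\,\mathrm{KL}(\nu|\pi^u)+C\beta(1+\|u\|^\kappa)$.*

*(d) $\|\pi^u\varphi-\gamma\varphi\|\le2A^2\|u\|/\lambda$.*

### 5.1 Factoring out a product measure

The function
$$\Psi(r)=\tfrac12\|r\|^2+\langle r,y\rangle+\beta^{-1}\sum_j\log\gamma\big(e^{-\beta a_j\langle r,\varphi\rangle}\big)$$
is 1-strongly convex, and $\nabla\Psi(0)=-r_0$. From now on $r$ denotes its minimizer. Set
$$\pi_j=\pi^{a_jr},\qquad\pi=\bigotimes_j\pi_j,\qquad m_j=\pi_j(\varphi),\qquad\xi_j=a_j(\varphi(w_j)-m_j),\qquad S=\sum_j\xi_j .$$
The equation $\nabla\Psi(r)=0$ reads $r=\sum_ja_jm_j-y$. Hence $R=r+S$, and expanding the square gives
$$\mu=Z^{-1}e^{-\beta\|S\|^2/2}\,\pi. \tag{2}$$

Strong convexity gives $\langle r_0,r\rangle\ge\|r\|^2$, and Lemma 5.1(d) gives $\|r-r_0\|\le2A^2\|r\|/\lambda$. Therefore
$$\|r\|\le\|r_0\|\le C\|r\|,\qquad\|a_jr\|\le\Delta,\qquad\|m_j\|\le C(1+\Delta). \tag{3}$$
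Under $\pi$ the $\xi_j$ are independent and centered. Jensen's inequality and Lemma 5.1(c) give
$$0\le-\log Z\le\frac\beta2\sum_ja_j^2\,\pi_j\|\varphi-m_j\|^2\le C\beta\sum_ja_j^2(1+\|a_jr\|^\kappa)\le C\beta\Theta. \tag{4}$$

### 5.2 A defective log-Sobolev inequality

**Proposition 5.2.** *There is a constant $C_0$ such that*
$$\operatorname{Ent}_\mu F^2\le e^{C_0\beta\Theta}\mu|\nabla F|^2+C_0\beta\Theta\,|a|^2\,\mu(F^2).$$

The factor $|a|^2$ is important, because we will also apply the proposition to subnetworks of small norm.

*Proof.* By density, assume $F\in C_c^\infty$ and $\mu(F^2)=1$. Let $\nu=F^2\mu$. Fix $j$ and all rows other than $w_j$, and let $\nu_j,\mu_j$ be the conditional laws of $w_j$. Write
$$K=\mathrm{KL}(\nu_j|\pi_j),\qquad I_j=I(\nu_j|\mu_j),\qquad Q=\nu_j\|S\|^2,\qquad q=\nu_j\|\varphi-m_j\|^2 .$$
By Lemma 5.1(c),
$$\beta q\le CK+C\beta\Theta. \tag{5}$$
We claim that
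$$\tfrac12K+\beta\,\nu_j\langle S,\xi_j\rangle\le e^{C\beta\Theta}I_j+\beta a_j^2\big(\tfrac12Q+C\Theta\big). \tag{6}$$

Assume (6) for the moment. Average it under $\nu$ and sum over $j$. Using (F2), $\sum_j\xi_j=S$ and $|a|\le1$, we get
$$\tfrac12\mathrm{KL}(\nu|\pi)+\tfrac\beta2\nu\|S\|^2\le e^{C\beta\Theta}I(\nu|\mu)+C\beta\Theta|a|^2 .$$
By (2) and $Z\le1$, $\mathrm{KL}(\nu|\mu)$ is at most twice the left side. So it remains to prove (6).

*Step 1: a Villani-type estimate relative to $\gamma$.* Let $\mathcal G=\sum_k\partial_k^2-\alpha w\cdot\nabla$ act on $w=w_j$. Write $\nu_j=g^2\gamma$ and $\mu_j\propto e^{-H}\gamma$, where $H=\frac\beta2\|R\|^2$. Expand the square, integrate by parts and use (F1):
$$I_j=\gamma|2\nabla g+g\nabla H|^2\ge2\alpha\,\mathrm{KL}(\nu_j|\gamma)-2\nu_j(\mathcal GH).$$
Definition 2 gives $\|\mathcal G\varphi+\alpha\varphi\|\le A(1+\alpha)$. Also $\mathcal GH\le\beta a_j\langle R,\mathcal G\varphi\rangle+\beta A^2$. Hence
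$$\mathrm{KL}(\nu_j|\gamma)+\beta a_j\,\nu_j\langle R,\varphi\rangle\le\frac{I_j}{2\alpha}+C\beta\big(1+\Delta+|a_j|\sqrt Q\big).$$
The quantity $K+\beta\nu_j\langle S,\xi_j\rangle$ equals the left side plus
$$\log\gamma\big(e^{-\beta a_j\langle r,\varphi\rangle}\big)-\beta a_j\nu_j\langle S,m_j\rangle .$$
By (F1) and (3), this correction is at most $C\beta(1+\Delta)^2+C\beta(1+\Delta)|a_j|\sqrt Q$. Young's inequality now gives a constant $C_1$ with
$$K+\beta\nu_j\langle S,\xi_j\rangle\le\frac{I_j}{2\alpha}+\frac\beta4a_j^2Q+C_1\beta(1+\Delta)^2. \tag{7}$$
If $C_1\beta(1+\Delta)^2\le\frac12K+\frac\beta4a_j^2Q$, then (7) implies (6).

*Step 2: otherwise, $\mu_j$ has a good log-Sobolev constant.* In the remaining case, $K/\beta$ and $a_j^2Q$ are at most $C(1+\Delta)^2$. By (5), so is $q$. The measure $\mu_j$ has the form in Lemma 5.1(a), with $t=a_j$ and
$$u=a_j(R-a_j\varphi(w_j))=a_jr+a_jS-a_j^2(\varphi(w_j)-m_j)-a_j^2m_j .$$
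This vector does not depend on $w_j$. Averaging the last expression under $\nu_j$ shows that $\|u\|\le C(1+\Delta)$. So $\mathrm{KL}(\nu_j|\mu_j)\le e^{C\beta\Theta}I_j$.

For a law $\nu'$ of $w_j$, let $\mathcal F(\nu')=\mathrm{KL}(\nu'|\pi_j)+\frac\beta2\nu'\|S\|^2$. This differs from $\mathrm{KL}(\nu'|\mu_j)$ by a constant, so
$$\mathcal F(\nu_j)-\mathcal F(\nu')\le e^{C\beta\Theta}I_j\qquad\text{for every }\nu'. \tag{8}$$

*Step 3: light neurons.* Take $\nu'=\pi_j$. We have $\pi_j(\xi_j)=0$ and $\|S\|^2-\|S-\xi_j\|^2=2\langle S,\xi_j\rangle-\|\xi_j\|^2$. Therefore
$$\mathcal F(\nu_j)-\mathcal F(\pi_j)=K+\beta\nu_j\langle S,\xi_j\rangle-\tfrac\beta2a_j^2\big(q+\pi_j\|\varphi-m_j\|^2\big).$$
By Lemma 5.1(c), the subtracted term is at most $Ca_j^2(K+\beta\Theta)$. Fix $\eta>0$ with $C\eta^2\le\frac12$. Then (8) gives (6) whenever $|a_j|\le\eta$.

*Step 4: heavy neurons.* If $|a_j|>\eta$, an error of $C\beta\Theta$ is allowed in (6), since $1\le a_j^2/\eta^2$. For $\kappa=2$ we have $(1+\Delta)^2\le2\Theta$, so (7) suffices. For $\kappa=1$, Appendix B constructs a constant $\theta>0$ and a law $\nu'$ with
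$$\mathcal F(\nu_j)-\mathcal F(\nu')\ge\theta\Big(\tfrac12K+\beta\nu_j\langle S,\xi_j\rangle-\tfrac\beta2a_j^2Q\Big)-C\beta\Theta. \tag{9}$$
Together with (8), this gives (6). ∎

### 5.3 Removing the defect

We verify the hypothesis of Lemma 4.1(b) with $D=C_0\beta\Theta$. Put $\varepsilon=\frac18e^{-4(D+1)}$. We will move between two typical weight matrices one block of neurons at a time, as in the method of canonical paths [10].

*Step 1: blocks.* Let $\delta=\delta_0/(\beta\Theta)$, for a small constant $\delta_0$ chosen in Step 2. Make each neuron with $a_j^2>\delta/2$ a block by itself. Group the others greedily into blocks $J$ with $|a_J|^2=\sum_{j\in J}a_j^2\le\delta$, so that all but at most one have $|a_J|^2>\delta/2$. There are $k\le1+2/\delta$ blocks. Put
$$S_J=\sum_{j\in J}\xi_j,\qquad Y=\|S\|^2+\sum_J\|S_J\|^2 .$$

For all small $\delta_0$, every block satisfies
$$\pi\big(e^{c_0\beta\|S_J\|^2}\big)\le e^{C\beta\Theta|a_J|^2},$$
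with $C$ independent of $\delta_0$. By convexity of the exponential, it suffices to check this for each of the $n$ coordinates of $S_J$.

- For a singleton, use Lemma 5.1(b) and Jensen's inequality with exponent $a_j^2\le1$.
- For the other blocks, Lemma 5.1(b) and Jensen's inequality show that the coordinates of $\varphi(w_j)-m_j$ satisfy the hypothesis of (F5) with $v=C\Theta$. Apply (F5), and then Jensen's inequality with exponent $C\beta\Theta|a_J|^2\le C\delta_0\le1$.

By independence, (2), (4) and $c_0\le\frac12$, we get $\mu(Y>t)\le e^{C\beta\Theta-c_0\beta t}$. Fix $t=C_2\Theta$ so that $\mu(Y>t)\le\varepsilon$. The constant $C_2$ does not depend on $\delta_0$.

*Step 2: each block mixes quickly.* Fix the rows outside $J$, and suppose that
$$\|S-S_J\|\le2\sqrt{11t}. \tag{10}$$
The conditional law $\mu_J$ of the rows in $J$ is again a Gibbs measure as in Definition 1. Its outer layer is $a_J$ and its labels are $y-\sum_{j\notin J}a_j\varphi(w_j)$. Its mean residual is
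$$r_0'=r+(S-S_J)-\sum_{j\in J}a_j(m_j-\gamma\varphi).$$
By Lemma 5.1(d), $\|r_0'\|\le C\|r\|+C\sqrt\Theta$. So its load satisfies $\Delta'\le C(1+\Delta)$, and $1+\Delta'^\kappa\le C_3\Theta$ with $C_3$ independent of $\delta_0$.

Now fix $\delta_0$ small enough for Step 1 and such that $C_0C_3\delta_0\le\frac12$. If $|a_J|^2\le\delta$, Proposition 5.2 applied to $\mu_J$ has defect at most $\frac12$. Lemma 4.1(a) then gives
$$C_P(\mu_J)\le e^{C\beta\Theta}. \tag{11}$$
For a singleton, (11) follows from Lemma 5.1(a) with $u=a_j(r_0'-a_j\gamma\varphi)$. With $\delta_0$ fixed, we also have $k\le C\beta\Theta$.

*Step 3: ordering the blocks.* Suppose $Y(W),Y(W')\le t$. For a set $\mathcal A$ of blocks, let $W^{\mathcal A}$ agree with $W'$ on $\mathcal A$ and with $W$ elsewhere. Put $d_J=S_J(W')-S_J(W)$, and let $\bar d$ be the average of the $d_J$. The vectors $d_J-\bar d$ sum to zero, and their squared norms sum to at most $4t$.

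We order them by the classical Hilbert-space rearrangement argument (see [11]). The unused vectors sum to minus the current partial sum, so one of them has nonpositive inner product with it. Choose that one next. Every partial sum then has squared norm at most $4t$.

If $\mathcal A$ consists of the first $l$ blocks in this order, then
$$S(W^{\mathcal A})=\big(1-\tfrac lk\big)S(W)+\tfrac lkS(W')+\sum_{J\in\mathcal A}(d_J-\bar d).$$
This has norm at most $3\sqrt t$. Also $\sum_J\|S_J(W^{\mathcal A})\|^2\le2t$. So the whole path lies in $\Omega=\{Y\le11t\}$.

*Step 4: comparison.* Let $g$ take values in $[0,1]$. For $W,W'$ as in Step 3, Cauchy–Schwarz along the path gives
$$(g(W)-g(W'))^2\le k\sum_J\sum_{\mathcal A\not\ni J}\big(g(W^{\mathcal A})-g(W^{\mathcal A\cup\{J\}})\big)^2\,1_\Omega(W^{\mathcal A})\,1_\Omega(W^{\mathcal A\cup\{J\}}).$$
Under $\pi\otimes\pi$, each pair on the right is distributed as a sample of $\pi$ together with a copy in which block $J$ is resampled.

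Consider the corresponding pair for $\mu$, with block $J$ resampled from $\mu_J$. Write $S,S'$ for the values of $S$ at its two members. Its density relative to the pair for $\pi$ is
$$\frac{e^{-\beta\|S\|^2/2}\,e^{-\beta\|S'\|^2/2}}{Z\,\pi_J\big(e^{-\beta\|S\|^2/2}\big)},\qquad\pi_J=\bigotimes_{j\in J}\pi_j .$$
This is at least $e^{-11\beta t}$ on $\Omega\times\Omega$. Moreover, (10) holds on $\Omega$.

Write the variance as $\frac12\mathbb E(g(W)-g(W'))^2$ under $\mu\otimes\mu$. The pairs with $\max(Y(W),Y(W'))>t$ contribute at most $\varepsilon$. On the other pairs use $\mu\le Z^{-1}\pi$, and then (4) and (11):
$$\operatorname{Var}_\mu g\le\varepsilon+Z^{-2}k2^ke^{11\beta t}\sum_J\mu\big(1_{(10)}\operatorname{Var}_{\mu_J}g\big)\le\varepsilon+e^{C\beta\Theta}\mu|\nabla g|^2 .$$
Parts (b) and (c) of Lemma 4.1 give $C_{LS}(\mu)\le e^{C\beta\Theta}$. This proves Theorem 3.1. ∎

## 6 Proof of Theorem 3.2

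Constants may now also depend on $\tau$.

*Step 1: symmetry.* The $n\in\{2,3\}$ inputs are permuted cyclically by an orthogonal map $O$. For $n=2$ it is $-1$, and for $n=3$ it is rotation by $120^\circ$. Applying $O$ to every row of $W$ preserves $\mu$.

The function $\Psi$ is invariant under cyclic shifts of coordinates, so its unique minimizer has the form $r=\rho\mathbf 1$. Here $r_0=b(\sum_ja_j)\mathbf 1$. By Section 5.1, $\rho$ has the sign of $b\sum_ja_j$, and
$$c\,\Big|b\sum_ja_j\Big|\le|\rho|\le\Big|b\sum_ja_j\Big|. \tag{12}$$
Thus $\pi_1\propto e^{-\beta th}\gamma$, where now
$$t=a_1\rho,\qquad h(w)=\frac1n\sum_i\sigma(w\cdot x_i)-\sigma(0).$$

*Step 2: a bottleneck.* For $n=2$, let $\Gamma=(0,\infty)$. For $n=3$, let $\Gamma$ be the open $120^\circ$ sector between a ray perpendicular to $x_1$ and its image under $O$. By symmetry, $\mu(w_1\in\Gamma)=1/n$.

The function $h$ vanishes on $\partial\Gamma$. For $n=3$ this is because the three pre-activations there are $0,z,-z$, and $\sigma_e$ is constant.

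Let $N$ be the $\delta$-neighbourhood of $\partial\Gamma$, and put $g(W)=\min\{1,\operatorname{dist}(w_1,\Gamma^c)/\delta\}$. Then $\mu|\nabla g|^2\le\delta^{-2}\mu(w_1\in N)$. If $\mu(w_1\in N)\le\frac16$, then $\operatorname{Var}_\mu g\ge\mu(g=1)\mu(g=0)\ge\frac1{12}$. Since $\mu(w_1\in N)\le Z^{-1}\pi_1(N)$, we obtain
$$C_P(\mu)\ge\frac{\delta^2}{12}\cdot\frac Z{\pi_1(N)}\qquad\text{whenever }\ \frac{\pi_1(N)}Z\le\frac16. \tag{13}$$

The function $h$ is $A$-Lipschitz. For any point $w_*$,
$$\gamma(B(w_*,\delta))\ge e^{-\alpha|w_*|^2/2}\gamma(B(0,\delta)).$$
The last factor is bounded below in terms of $\delta$ and $\lambda$, since $d\le2$ and $\alpha\ge2\lambda$. Restricting the normalizing integral of $\pi_1$ to this ball gives
$$\pi_1(N)\le C_\delta\exp\Big(\beta\big[\,t\,h(w_*)+2A\delta|t|+\tfrac\lambda2|w_*|^2\big]\Big). \tag{14}$$

*Step 3: the depth of the wells.* We claim that, for $t$ of a suitable sign,
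$$\pi_1(N)\le\exp\big(-\beta(c|t|^\kappa-C)\big). \tag{15}$$

Let $\kappa=1$. Then $h\not\equiv0$. For $n=2$ this holds because $\sigma_e$ is not constant. For $n=3$, the function $\psi=\sigma-\sigma(0)$ is odd, continuous and nonlinear, hence not additive, and
$$3h(w)=\psi(w\cdot x_1)+\psi(w\cdot x_2)-\psi(w\cdot x_1+w\cdot x_2).$$
Choose $w_*$ with $h(w_*)\ne0$, and set $\delta=|h(w_*)|/(4A)$. Then (14) gives (15) when $t\,h(w_*)<0$. For $n=3$ the function $h$ is odd, so both signs of $t$ are covered.

Let $\kappa=2$. Then $n=2$ and $h(w)=\omega|w|+O(1)$, with $\omega=\frac\tau2(\ell_+-\ell_-)\ne0$. When $t\omega<0$, take $\delta=1$ and $w_*=|t\omega|/\lambda$. The bracket in (14) is at most $-\omega^2t^2/(2\lambda)+C|t|$, which gives (15).

*Step 4: proof of (a).* For a constant $\eta\le\frac12$ to be chosen, let
$$a=(\pm\eta,\vartheta,\dots,\vartheta),\qquad\vartheta=\sqrt{\frac{1-\eta^2}{p-1}} .$$
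For either sign, $\sqrt p/4\le\sum_ja_j\le\sqrt p$. So $\rho$ has the sign of $b$, and we can choose the sign of $a_1$ to make (15) hold.

By (12), $|t|\ge c\eta|b|\sqrt p$ and $|\vartheta\rho|\le C$. The third inequality in (4) then gives $-\log Z\le C\beta(1+\eta^2|t|^\kappa)$, with $C$ independent of $\eta$. Fix $\eta$ so small that $C\eta^2$ is at most half the constant $c$ in (15). Then
$$\pi_1(N)/Z\le\exp\big(-\beta\,[\,c\,(|b|\sqrt p)^\kappa-C\,]\big),$$
and (13) proves (a).

*Step 5: proof of (b).* For the sigmoid, $n=3$. Since $0\le\sigma\le1$, (4) gives $Z\ge e^{-\beta/2}$ for every $a$. Relabel the neurons so that $|a_1|$ is largest. Then $|t|\ge c\Delta$ by (12), and (15) holds for either sign of $t$. Apply (13). ∎

## 7 Conclusion

Width-independent weight decay does not by itself give a width-independent convergence rate. Among the non-affine activations considered here, it does so for all unit-norm outer layers and bounded data exactly when the activation is odd. For the other activations, the load $\Delta$ controls the slowdown, and balancing the outer layer removes it.

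The results have three limits, and each suggests a question.

- They concern the diffusion and not the minibatch iteration. Is there a comparable classification for minibatch noise?
- The wells in Section 6 are symmetric copies of one another. They make the law of the weights relax slowly, but they do not show that the training loss decays slowly. Is there an asymmetric example with the same exponents?
- The constants in the exponents are not optimized. For SoftPlus, the lower bound also needs a large weight of sign opposite to $\sum_ja_j$. What is the order of $\log(1/\lambda_s)$ for each individual outer layer in that case?

## Appendix A. Estimates for a Single Neuron

We prove Lemma 5.1. Note that $\langle u,\varphi\rangle$ is $A\|u\|$-Lipschitz.

When $\kappa=1$, write $Xw=(w\cdot x_i)_{i\le n}$, so that $\|\varphi(w)-\ell Xw\|\le A$. The measure $\gamma^u\propto e^{-\beta\ell\langle u,Xw\rangle}\gamma$ is a translate of $\gamma$, and
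$$\big|\log(d\pi^u/d\gamma^u)\big|\le2A\beta\|u\|. \tag{16}$$

*Proof of (a).* By (1), on each half-line the function
$$\sigma\sigma'-\ell_\pm^2z=(\sigma-\ell_\pm z)\sigma'+\ell_\pm z(\sigma'-\ell_\pm)$$
is bounded. So $\sigma^2$ differs by a Lipschitz function from the convex function equal to $\ell_\pm^2z^2$ on $\pm z\ge0$. This remains true after mollifying the convex function. Hence $\frac\alpha2|w|^2+\frac\beta2t^2\|\varphi\|^2$ is the sum of a smooth $\alpha$-strongly convex function and a $C\beta$-Lipschitz one.

If $\kappa=2$, apply (F4) with $M=C\beta(1+\|u\|)$. If $\kappa=1$, add the linear term $\beta\ell\langle u,Xw\rangle$ to the convex part and apply (F4) with $M=C\beta$. Then apply (F3) to the remainder $\beta\langle u,\varphi-\ell Xw\rangle$, whose oscillation is at most $2A\beta\|u\|$.

*Proof of (b).* First we bound $\pi^u(e^{c\beta(\varphi_i-m)^2})$ by $e^{C\beta(1+\|u\|^\kappa)}$ for some centre $m$. If $\kappa=1$, take $m=\gamma^u\varphi_i$ and use (16) and (F1). If $\kappa=2$, take $m=\gamma\varphi_i$ and use (F1) and Cauchy–Schwarz, together with
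$$\gamma\big((d\pi^u/d\gamma)^2\big)\le\gamma\big(e^{-2\beta\langle u,\varphi-\gamma\varphi\rangle}\big)\le e^{2\beta A^2\|u\|^2/\lambda}.$$
By Jensen's inequality, the same bound holds for $e^{c\beta(\pi^u\varphi_i-m)^2}$. Halving $c$ therefore allows us to recentre at $\pi^u\varphi_i$.

*Proof of (c).* By convexity of the exponential, (b) also holds with $\|\varphi-\pi^u\varphi\|^2$ in place of $(\varphi_i-\pi^u\varphi_i)^2$. Apply (F2).

*Proof of (d).* Let $v=\pi^u\varphi-\gamma\varphi$. Applying (F1) to $\langle v,\varphi-\gamma\varphi\rangle$ gives $\|v\|^2\le2A^2\,\mathrm{KL}(\pi^u|\gamma)/\alpha$. Jensen's inequality gives $\mathrm{KL}(\pi^u|\gamma)\le-\beta\langle u,v\rangle\le\beta\|u\|\|v\|$. Combine the two. ∎

## Appendix B. Heavy Neurons When the Even Part Is Bounded

We prove (9), keeping the notation of Section 5.2. Here $\kappa=1$, $\Theta=1+\Delta$ and $|a_j|>\eta$.

Write $\gamma^{a_jr}=N(\bar w,I/\alpha)$. By (F1) and (16), every law $\nu'$ satisfies
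$$\tfrac\alpha2|\nu'(w)-\bar w|^2\le\mathrm{KL}(\nu'|\pi_j)+2A\beta\Delta. \tag{17}$$
Let $v=\nu_j(w)-\bar w$. For $\theta\in(0,\frac12]$, take $\nu'=N(\bar w+(1-\theta)v,\ I/\alpha)$. By (16), and by (17) applied to $\nu_j$,
$$\mathrm{KL}(\nu'|\pi_j)\le\tfrac\alpha2(1-\theta)^2|v|^2+2A\beta\Delta\le(1-\theta)K+C\beta\Theta. \tag{18}$$

Applying (17) to $\pi_j$ gives $|\pi_j(w)-\bar w|^2\le C\Theta$. Hence
$$\xi_j(w)=a_j\ell X(w-\bar w)+e(w),\qquad\sup_w\|e(w)\|^2\le C\Theta .$$
Put $\bar\xi=\nu_j(\xi_j)$ and $\bar S=\nu_j(S)$. Since $\gamma\|Xw\|^2\le1/\alpha$, the vector $\zeta=\xi_j-(1-\theta)\bar\xi$ satisfies $\nu'\|\zeta\|^2\le C\Theta$.

We have $S=\bar S-\theta\bar\xi+\zeta$, with $\|\bar S\|^2\le Q$ and $\|\bar\xi\|^2\le q$. Young's inequality and $|a_j|>\eta$ give
$$\begin{aligned}\nu'\|S\|^2&\le\big(1+\tfrac12\theta a_j^2\big)\|\bar S-\theta\bar\xi\|^2+C_\theta\Theta\\&\le\|\bar S\|^2-2\theta\langle\bar S,\bar\xi\rangle+\theta a_j^2Q+2\theta^2q+C_\theta\Theta .\end{aligned}$$

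Let $V=\nu_j\|\xi_j-\bar\xi\|^2$. Then $\|\bar S\|^2=Q-V$ and $\langle\bar S,\bar\xi\rangle=\nu_j\langle S,\xi_j\rangle-V$. Since $\theta\le\frac12$,
$$\|\bar S\|^2-2\theta\langle\bar S,\bar\xi\rangle\le Q-2\theta\,\nu_j\langle S,\xi_j\rangle .$$
Combining these bounds with (18) gives
$$\mathcal F(\nu_j)-\mathcal F(\nu')\ge\theta\Big(K+\beta\nu_j\langle S,\xi_j\rangle-\tfrac\beta2a_j^2Q-\theta\beta q\Big)-C_\theta\beta\Theta .$$
By (5), a small enough constant $\theta$ makes $\theta\beta q\le\frac12K+C\beta\Theta$. This proves (9). ∎
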